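# Optimal 2:1 Shannon-Kotel'nikov Mappings for a Gaussian Source Consist of Spiral Arcs at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical design of mappings that send two independent Gaussian samples of equal variance over one use of a Gaussian channel has repeatedly produced spirals. This paper proves that the spiral shape is necessary at high SNR. No structure is assumed for the encoder or decoder, and the curve attached to a system is its noise-averaged decoder. For every optimal or nearly optimal system, on any fixed bounded range of channel amplitudes away from zero, this curve has $O(\ln \mathrm{SNR})$ defects. Outside a set of vanishing measure it consists of spiral arcs whose number of turns grows polynomially with the SNR. Their radius is given by the Airy function and differs from that of the Archimedes spiral. The proof rests on a second order converse. For unit source variance it shows that the least mean squared error is $c_\star\mathrm{SNR}^{-1/2}+\Theta(\mathrm{SNR}^{-1}\ln\mathrm{SNR})$, with $c_\star\approx1.2291$ in closed form. An explicit spiral attains this order.

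**Index Terms.** Joint source-channel coding, analog mappings, converse bounds, spirals, heat flow, OPTA.

## I. Introduction

When delay rules out long codes, a source vector must be mapped directly to a few channel symbols. The simplest case with dimension reduction, two samples and one channel use, goes back to Shannon [2], who proposed covering the source plane with a curve and transmitting the position along it.

For Gaussian sources the preferred curve has long been a spiral. Spiral shapes emerged from numerical optimization in [3]. The Archimedes spiral was analyzed in [4], [5] and refined in [6]. Later designs used variational descent [7] and neural networks [8]. These methods either fix a family of curves or search for a local optimum, so they cannot exclude a better system of a different shape. Converse bounds for short blocks are given in [9]–[11], but they do not describe the geometry of a good system.

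Floor and Ramstad [1] developed a geometric theory of these *Shannon-Kotel'nikov (S-K) mappings*. One of their aims is to explain why numerical methods arrive at the shapes they do, and the first open problem they list is the global structure of the optimal mapping. Their analysis assumes piecewise smooth mappings and weak noise.

This paper treats that problem for the Gaussian 2:1 case at high SNR, over all measurable encoders and decoders. The main result, Proposition 3, bounds the deviation of any system from a spiral in terms of its excess distortion. The leading term of the distortion is derived because the argument needs it, but the direction of the curve is decided by much smaller terms. We therefore prove a converse whose relative error is $O(\mathrm{SNR}^{-1/2})$ and which charges separately for breaks, bending and radial displacement.

Several ideas come from elsewhere. Bounding a tube by sweeping along its axis is due to Hotelling and Naiman [12], [13], and counting level crossings for this purpose appears in [14]. Lemma 1 is proved by the semigroup method of [15], [16]. The allocation of resolution over the plane follows high resolution quantization theory [17], and a noiseless version of the covering problem was studied in [18]. The Airy function is known to arise in a related minimization of Fisher information [19].

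Section II states the problem. Section III gives the converse, and Section IV derives the distortion and shape of optimal systems. Section V constructs a matching spiral, and Section VI discusses what remains open.

## II. Problem formulation and preliminaries

The source $\mathbf x\in\mathbb R^2$ is standard Gaussian with density $f$. A *system* is a Borel encoder $z(\mathbf x)$ with $E\{z^2\}\le1$ and a Borel decoder $\mathbf g:\mathbb R\to\mathbb R^2$ such that
$$D=\tfrac12E\{\|\mathbf x-\mathbf g(z(\mathbf x)+\sigma n)\|^2\}$$
is finite. Here $n$ is standard normal and independent of $\mathbf x$, so $\mathrm{SNR}=\sigma^{-2}$. The infimum of $D$ is $D^*(\sigma)$. We put $L=\ln(1/\sigma)$, and write $\asymp$ for equality up to constant factors.

### A. OPTA

The optimal performance theoretically attainable (OPTA), with no delay constraint, is $D=(1+\mathrm{SNR})^{-1/2}\sim\sigma$.

### B. The S-K mapping of an arbitrary system

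**Definition 1.** *Signal curve.* For a system with decoder $\mathbf g$, let
$$\mathbf S(z)=E\{\mathbf g(z+\sigma n)\},\qquad v(z)=E\{\|\mathbf g(z+\sigma n)-\mathbf S(z)\|^2\}.$$
We call $\mathbf S$ the signal curve of the system. □

As a Gaussian convolution, $\mathbf S$ is real analytic. If $z$ is transmitted for $\mathbf x$, the expected squared error is exactly
$$\|\mathbf x-\mathbf S(z)\|^2+v(z).\tag{1}$$
The two terms correspond to the approximation and channel distortions of [1]. A jump in $\mathbf g$ appears as a short stretch where $\mathbf S$ has abnormal speed or curvature.

### C. The Airy profile

Let $\beta=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)$ and $k=(2\beta/3)^{3/2}$. For $z\ge0$ put
$$u(z)=\frac{\mathrm{Ai}(k^{1/3}z)}{\mathrm{Ai}(0)},\quad q=-\frac{u'}u,\quad R=2\sqrt{-\ln u},\quad d=\frac{\pi\sigma q}{\sqrt3},\quad \alpha=\frac{\sqrt d}{\sigma}.$$
We extend $R,d,\alpha$ evenly. They will be the radius, local distortion and speed of an optimal curve. Define $\zeta_{\mathbf x}\ge0$ by $R(\zeta_{\mathbf x})=\|\mathbf x\|$, and put $d_{\mathbf x}=d(\zeta_{\mathbf x})$.

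We have $u''=kzu$. Integrating $(uu')'$ and $(zu'^2-kz^2u^2)'$ gives $\int_0^\infty u'^2=k$ and $\int_0^\infty 2zu^2=1$. Since $\Pr\{\zeta_{\mathbf x}>z\}=u(z)^2$,
$$E\{\zeta_{\mathbf x}^2\}=1,\qquad E\{d_{\mathbf x}\}=c_\star\sigma,\qquad c_\star=\frac{2\pi k}{\sqrt3}=2\pi\left(\frac{2\,\Gamma(2/3)}{3\,\Gamma(1/3)}\right)^{3/2}.\tag{2}$$

The asymptotic expansion of $\mathrm{Ai}$ [20] gives
$$q\asymp(1+z)^{1/2},\qquad q'\asymp(1+z)^{-1/2},\qquad q''=O\big((1+z)^{-3/2}\big).\tag{3}$$
Here $q'=q^2-kz$ is positive everywhere. Indeed $q''=-k$ at any zero of $q'$, so once nonpositive, $q'$ could never become positive again. It follows from (3) that $d_{\mathbf x}/\sigma$ is bounded below and has bounded first and second derivatives in $\mathbf x$.

## III. Distortion analysis for arbitrary 2:1 systems

### A. A heat flow identity

The channel enters the converse through the following identity. Let $\varphi$ be the standard normal density.

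**Lemma 1.** *Total variation after Gaussian smoothing.* Let $F_0$ be measurable with $-C(1+y^2)\le F_0(y)\le C-|y|$ for some $C$, and let $F(\tau,y)=E\{F_0(y+\sqrt\tau n)\}$. Then
$$\frac12\int\big|\partial_ye^{F(1,y)}\big|dy=\frac1{\sqrt{2\pi e}}\int e^{F_0}dy-\int_0^1\!\!\int W(\tau,F_y)(1+F_{yy})^2e^F\,dy\,d\tau,\tag{4}$$
where
$$W(\tau,p)=\frac{\tau e^{(\tau-1)/2}}{2\sqrt{1-\tau}}\,\varphi\Big(p\sqrt{\tfrac{\tau}{1-\tau}}\Big)>0.$$

*Proof:* See Appendix A. □

### B. The cost of breaks, bending and displacement

Divide the channel axis into *cells* $I_j=[z_j-\sigma/2,z_j+\sigma/2]$, where $z_j=j\sigma$. Displacement from the Airy profile is measured by
$$\chi(z,\mathbf x)=\min\big\{1,\big|\zeta_{\mathbf x}^{3/2}-|z|^{3/2}\big|\big\}.$$

**Definition 2.** *Regular cells and defects.* Fix a tolerance $\delta\in(0,1/2]$, and let
$$\chi_j=\max_{I_j}\chi(z,\mathbf S(z)),\qquad \kappa_j=\max_{I_j}\frac{\sigma\|\mathbf S''(z)\|}{\alpha(z)}.$$
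The cell is *regular* if $\chi_j\le\delta$, $\kappa_j\le\delta$ and $\big|\|\mathbf S'\|/\alpha-1\big|\le\delta$ throughout $I_j$. Otherwise it is a *defect*. Put $e_j=\kappa_j^2+\chi_j^2$ for regular cells and $e_j=1$ for defects. □

Across a regular cell the curve travels a distance $\asymp\sqrt{d(z_j)}$, and its tangent turns by $O(\kappa_j)$.

**Proposition 1.** *Converse with geometric remainder.* For each $\delta$ there are $C,\sigma_0>0$ such that every system with $\sigma<\sigma_0$ satisfies
$$D\ \ge\ c_\star\sigma-C\sigma^2+\frac{\sigma^2}{C}\sum_{|z_j|\le L^2}\frac{u'(|z_j|)^2}{(1+|z_j|)^C}\,e_j.\tag{5}$$

*Proof:* See Appendix B. □

## IV. Asymptotic analysis for 2:1 S-K mappings

### A. Minimum distortion

**Proposition 2.** *Distortion to second order.* There are $c,C>0$ such that, for all sufficiently small $\sigma$,
$$c_\star\sigma+c\,\sigma^2L\ \le\ D^*(\sigma)\ \le\ c_\star\sigma+C\sigma^2L.$$

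*Proof:* See Appendix C for the lower bound. The upper bound is Proposition 4. □

The gap to OPTA thus tends to $10\log_{10}c_\star\approx0.896$ dB from above. The logarithm comes from winding around the origin, which costs a constant multiple of $\sigma^2$ at each of about $L$ dyadic radii.

### B. Global structure

Define the *excess* of a system by $\mathcal E=(D-c_\star\sigma)/\sigma^2$. Let $\mathbf S^\perp$ be $\mathbf S$ rotated by a right angle.

**Proposition 3.** *Small excess forces a spiral.* Fix $0<z_-<z_+<\infty$ and $\varepsilon\in(0,1/2]$, and let $\mathcal Z=\{z:z_-\le|z|\le z_+\}$. There are $C,\sigma_0>0$ such that every system with $\sigma<\sigma_0$ has the following properties.

i) At most $C\mathcal E$ cells with $|z_j|\le z_+$ are defects at tolerance $\varepsilon$.

ii) There is a set $\mathcal Z'\subset\mathcal Z$, made of at most $C\mathcal E\sigma^{-1/4}$ intervals, with $|\mathcal Z\setminus\mathcal Z'|\le C\mathcal E\sigma^{1/2}$. On each interval, for one fixed choice of sign,
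$$\big|\|\mathbf S(z)\|-R(z)\big|\le C\sigma^{1/4},\qquad\left\|\frac{\mathbf S'(z)}{\alpha(z)}\mp\frac{\mathbf S^\perp(z)}{\|\mathbf S(z)\|}\right\|\le\varepsilon.\tag{6}$$

iii) $\int_{\mathcal Z'}(\|\mathbf S\|-R)^2dz\le C\mathcal E\sigma$.

*Proof:* See Appendix C. □

We call a piece of curve satisfying (6) a *spiral arc*. It winds about the origin in one direction, with angular speed $\asymp\sigma^{-1/2}$.

**Corollary 1.** *Shape of optimal mappings.* Fix $\mathcal Z$ and $\varepsilon$, let $\sigma\to0$, and suppose $D\le D^*(\sigma)+\sigma^2L$. Then $O(L)$ of the $\asymp1/\sigma$ cells in $\mathcal Z$ are defects. All of $\mathcal Z$ except a set of measure $O(1/L)$ is covered by spiral arcs that make at least $\sigma^{-1/4}/L^2$ turns each.

*Proof:* Proposition 2 gives $\mathcal E=O(L)$. So $\mathcal Z'$ has $O(L\sigma^{-1/4})$ intervals and misses measure $O(L\sigma^{1/2})$. An interval with fewer turns than stated has length $O(\sigma^{1/4}/L^2)$. □

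**Remark 1.** Part i) also quantifies the cost of discontinuity. A hybrid discrete-analog system with one defect for each of $\asymp\sigma^{-1/2}$ lines or rings in a bounded channel range loses at least a constant times $\sigma^{3/2}$ relative to $D^*$.

## V. Mapping construction

Identify $\mathbb R^2$ with $\mathbb C$. Let $Z(t),\varrho(t)$ solve
$$Z'=\frac{\varrho}{\sqrt{2q(Z)}},\qquad\varrho'=\sqrt{2q(Z)},\qquad Z(0)=\varrho(0)=0.$$
Then $\varrho=R(Z)$ for $t\ge0$. Let $t(z)$ be the inverse of $Z$ on $[0,\infty)$, and let $b=(\sqrt{12}\,\sigma/\pi)^{1/2}$.

**Definition 3.** *Airy spiral.* The decoder is
$$\mathbf g(\pm z)=\pm R(z)e^{it(z)/b},\qquad z\ge0.$$
To encode $\mathbf x=\varrho(t_0)e^{i\vartheta}$, take the point $t_1$ of $b(\vartheta+\pi\mathbb Z)$ nearest to $t_0$. Send $\pm Z(t_1)$, with the sign for which $\pm e^{it_1/b}=e^{i\vartheta}$. If $t_1<0$, send $0$. □

**Proposition 4.** *Performance of the Airy spiral.* As $\sigma\to0$, this scheme has power at most $1+O(\sigma)$ and distortion $c_\star\sigma+O(\sigma^2L)$. Hence $D^*(\sigma)\le c_\star\sigma+O(\sigma^2L)$.

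*Proof:* See Appendix D. □

**Remark 2.** The distance between neighboring arms is asymptotically $\sqrt{12d}$, which grows like $R^{1/3}$ at large radius. Taking $u(z)=e^{-z/\sqrt2}$ in the same construction gives the Archimedes spiral, with leading constant $\pi/\sqrt6$, or $1.08$ dB from OPTA.

## VI. Summary, discussion and extensions

For the Gaussian 2:1 problem at high SNR, near-optimality forces a signal curve that has few breaks, runs around the origin and follows the Airy profile. This gives a rigorous explanation for the spirals found numerically. The following questions remain open.

**1) Finer structure:** Proposition 3 allows the direction of winding to reverse occasionally, so it does not show that the optimum is a single double spiral. The coefficient of $\sigma^2L$ is also undetermined.

**2) Moderate SNR:** The constants and the threshold $\sigma_0$ have not been evaluated.

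**3) Surfaces:** The proof straightens a curve without changing its length. This step has no counterpart for curved surfaces, so the 3:2 case of [1] is not covered.

## Appendix A. Proof of Lemma 1

Let $H(\tau,p)=e^{\tau/2}E|\sqrt\tau p+\sqrt{1-\tau}\,n|$. Direct differentiation gives $H_{pp}=4\sqrt e\,W$ and
$$H-pH_p=\frac{1-\tau}{\tau}H_{pp},\qquad H_\tau=\frac{1+\tau}{2\tau}\,pH_p-\frac12H_{pp}.$$
Put $J(\tau)=\int e^FH(\tau,F_y)\,dy$, and write $p=F_y$, $r=F_{yy}$. Jensen's inequality gives $e^F\le e^{C-|y|}$, and for $\tau>0$ the derivatives of $F$ grow at most polynomially. We may therefore use $F_\tau=r/2$ and integrate by parts:
$$J'=\int e^F\big[H_\tau+\tfrac12Hr+\tfrac12H_pr_y\big]=\int e^F\big[H_\tau+\tfrac12(H-pH_p)r-\tfrac12H_{pp}r^2\big].$$
Also $\int e^FpH_p=-\int e^FH_{pp}r$. Substitution yields
$$J'=-\tfrac12\int e^FH_{pp}(1+r)^2.$$
At $\tau=1$ we have $J=\sqrt e\int|\partial_ye^F|$. As $\tau\to0$, $F\to F_0$ and $\sqrt\tau F_y=E\{nF_0(y+\sqrt\tau n)\}\to0$ almost everywhere, and the latter is $O(1+y^2)$. Dominated convergence gives $J(0+)=\sqrt{2/\pi}\int e^{F_0}$. Integrating $J'$ and dividing by $2\sqrt e$ proves (4). □

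## Appendix B. Proof of Proposition 1

We may assume that $\mathbf g$ is bounded. If it is clipped at a radius tending to infinity, then $D$ converges, $\mathbf S$ and its derivatives converge locally uniformly, and each $e_j$ is lower semicontinuous. We may also assume that $\mathbf S$ is not constant, since otherwise $D\ge1$.

Throughout, $\sigma$ is small and $h=\sqrt\sigma$. Constants $c,C$ do not depend on $\sigma$ or the system. The symbol $P(\cdot)$ denotes a bound $C(1+|\cdot|)^C$ that may change from line to line, and $P_j=P(z_j)$. Sums run over $|z_j|\le L^2$, so $P_j\le L^C$.

### 1) Elementary estimates

Put
$$\mu=c_\star\sigma,\quad\theta(\mathbf x)=4d_{\mathbf x}+\mu\zeta_{\mathbf x}^2,\quad\omega(z)=\frac{2\pi}{\sqrt3}\sigma^2u'(|z|)^2,\quad a(z,\mathbf x)=\frac{\mu(\zeta_{\mathbf x}^2-z^2)}{2d_{\mathbf x}}.$$
By (2), $E\{\theta\}=5c_\star\sigma$ and $\sigma^{-1}\int_{\mathbb R}\omega=2c_\star\sigma$. The functions $\theta/\sigma$ and $\ln f$, with their first two derivatives, are bounded by $P(\mathbf x)$. Write $\omega_j=\omega(z_j)$ and $d_j=d(z_j)$. Their logarithms change by $O(\sigma L)$ between adjacent cells, and $\sum\omega_jP_j=O(\sigma)$.

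Since $f(\mathbf x)=u(\zeta_{\mathbf x})^2/2\pi$, differentiation in $\zeta_{\mathbf x}$ verifies
$$4\sqrt3\,f(\mathbf x)d_{\mathbf x}^2\,e^{a}=\omega(z)e^{-M},\qquad M(z,\mathbf x)=\int_{|z|}^{\zeta_{\mathbf x}}k(s^2-z^2)\frac{q'(s)}{q(s)^2}ds\ \ge\ \frac{\chi(z,\mathbf x)^2}{P(z)}.\tag{7}$$
The inequality follows from (3), as do these facts:

- If $M\le1$, then $d_{\mathbf x}\le Cd(z)$.
- If $\chi<1$, then $|a|+M\le C$, $d_{\mathbf x}\asymp d(z)$ and $\|\mathbf x\|\le P(z)$.
- The local Lipschitz constant of $\chi$ is at most $P(z)$.

Let $\mathcal K(\mathbf x,\mathbf p)=(2\pi d_{\mathbf x})^{-1}e^{-\|\mathbf x-\mathbf p\|^2/2d_{\mathbf x}}$. Uniformly in $\mathbf p$,
$$\int\mathcal K(\mathbf x,\mathbf p)\,d\mathbf x=1+O(\sigma).\tag{8}$$
To see this, put $\mathbf x=\mathbf p+\sqrt{d_{\mathbf p}}\,\xi$. Then $d_{\mathbf x}/d_{\mathbf p}-1$ is a linear function of $\xi$ of norm $O(h)$, plus $O(\sigma\|\xi\|^2)$. On $\|\xi\|\le c/h$ expand to first order, and the linear term integrates to zero. Outside this disc, $\mathcal K\le Cd_{\mathbf x}^2\|\mathbf x-\mathbf p\|^{-6}$ contributes $O(\sigma^2)$.

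Let $\mathbf S_\tau,v_\tau$ be as in Definition 1 with noise variance $\tau\sigma^2$. Suppose $|z-z^*|\le(K+1)\sigma$ and $\tau\in[1/4,1/2]$. Comparing Gaussian densities and using Cauchy–Schwarz gives, at $z$,
$$\|\mathbf S-\mathbf S(z^*)\|^2+\sigma^2\|\mathbf S'\|^2+\|\mathbf S_\tau-\mathbf S(z^*)\|^2+\sigma^2\|\mathbf S_\tau'\|^2+v_\tau+\sigma|v_\tau'|\le C_Kv(z^*).\tag{9}$$
The same bound holds for the mean of $\|\mathbf g-\mathbf S(z^*)\|^2$ over the cell containing $z$.

### 2) Duality and unused cells

For a bounded function $w\ge0$, define
$$V(z)=v(z)+E\{w(z+\sigma n)\}+\mu z^2,$$
$$\Phi_w=\int_{\|\mathbf x\|\le L}f(\mathbf x)\max_z\big(\theta(\mathbf x)-\|\mathbf x-\mathbf S(z)\|^2-V(z)\big)_+d\mathbf x.$$
By (1) and the power constraint, $2D+\mu\ge E\{\theta;\|\mathbf x\|\le L\}-\Phi_0$. Thus
$$2D\ge4c_\star\sigma-C\sigma^2-\Phi_0.\tag{10}$$

Call $z$ *active* if $\mathbf p=\mathbf S(z)$ satisfies $\|\mathbf p\|\le2L$ and $v(z)+\mu z^2\le\theta(\mathbf p)+d_{\mathbf p}$. For active $z$ we have $a(z,\mathbf p)\ge-5/2$, $|z|\le CL^{4/3}$ and $d(z)\le Cd_{\mathbf p}$. With $T=(6+2a)d_{\mathbf p}$, (7) gives
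$$v(z)+d_{\mathbf p}\le T\le\sigma P(\mathbf p),\qquad f(\mathbf p)T^2\le C\omega(z).\tag{11}$$
If $\mathbf x$ contributes to $\Phi_w$ with maximizer $z$, then $\|\mathbf x-\mathbf S(z)\|\le hL^C$. Hence $\theta(\mathbf x)=\theta(\mathbf S(z))+o(\sigma)$, so $z$ is active and $\|\mathbf x-\mathbf S(z)\|^2\le T$.

Call cell $j$ *dead* if no active point lies within $K\sigma$ of $z_j$, where $K$ is a constant chosen below. Set $w=d_j$ on dead cells with $|z_j|\le L^2$, and $w=0$ elsewhere.

Consider the points contributing to $\Phi_0$ whose maximizer lies in $I_i$. By (9) with $K=0$, they lie in a disc of radius $C\sqrt T$. By (11), their probability is at most $C\omega_i/d_i$. On $I_i$ we have $E\{w(z+\sigma n)\}\le C\sum_{j\text{ dead}}d_je^{-(i-j)^2/4}$. Summing over $i$,
$$\Phi_0\le\Phi_w+C_0e^{-K^2/10}\sum_{j\text{ dead}}\omega_j,\tag{12}$$
with $C_0$ independent of $K$.

### 3) Straightening the curve

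Parametrize $\mathbf S$ on $[-L^2,L^2]$ by arc length as $\gamma(\ell)$, $\ell\in[\ell_-,\ell_+]$, and continue $\gamma$ by two rays. Regard $V$ as a function of $\ell\in[\ell_-,\ell_+]$. Let $\tilde V(\ell)+\ell^2$ be the greatest convex minorant of $V(\ell)+\ell^2$. Then
$$0\le\tilde V\le V,\qquad\tilde V(\ell_-)=V(\ell_-)\ge\mu L^4.$$
For each real $s$, the functions $(s-\ell)^2+V(\ell)$ and $(s-\ell)^2+\tilde V(\ell)$ have the same minimum $\lambda_0(s)$, and the second is convex in $\ell$. Let $z(s)$ be the least channel value at which the first attains its minimum.

For $U\in\{V,\tilde V\}$ and $\psi\ge0$, define
$$\mathcal T(U,\psi)=\iint(\partial_\ell Q)_-\,\psi(\mathbf x,Q)\,d\ell\,d\mathbf x,\qquad Q=\|\mathbf x-\gamma(\ell)\|^2+U(\ell).$$
Both choices of $U$ are absolutely continuous. Substitute $\mathbf x=\gamma(\ell)+(s-\ell)\gamma'(\ell)+\eta\mathbf N$, where $\mathbf N=\gamma'(\ell)^\perp$. The area formula in $\ell$ gives
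$$\mathcal T(U,\psi)=\int ds\int d\lambda\sum_\ell\int\psi(\mathbf x,\lambda+\eta^2)\,d\eta.\tag{13}$$
The sum is over the points where $(s-\ell)^2+U(\ell)$ crosses the level $\lambda$ downward. For $\tilde V$ there is at most one such point, and none if $\lambda<\lambda_0$. For $V$ there is at least one for almost every $\lambda\in(\lambda_0,\mu L^4)$.

We use two weights:
$$\psi_1=f(\mathbf x)\,1\{\lambda<\theta(\mathbf x),\ \|\mathbf x\|\le L\},\qquad\psi_2=-\partial_\lambda G,$$
$$G(\mathbf x,\lambda)=\frac{4\sqrt3}{\sqrt{2\pi}}f(\mathbf x)\,d_{\mathbf x}\exp\Big(\frac12+\frac{\mu\zeta_{\mathbf x}^2-\lambda}{2d_{\mathbf x}}\Big).$$
For $\|\mathbf x\|\le L$, the function $Q$ starts above $\theta(\mathbf x)$. Therefore $\Phi_w\le\mathcal T(\tilde V,\psi_1)$. We compare this with $\mathcal T(V,\psi_2)$ one value of $s$ at a time.

Fix an $s$ that contributes to $\mathcal T(\tilde V,\psi_1)$, and put $\mathbf p=\gamma(s)$ and $P=P(\mathbf p)$. The contributing points $\mathbf x$, the point $\mathbf p$ and $\mathbf S(z(s))$ are within $hL^C$ of one another. So $z(s)$ is active, and
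$$\mu z(s)^2\le\lambda_0\le\theta(\mathbf p)+d_{\mathbf p}.\tag{14}$$
Let $\mathrm{osc}(s,r)$ be the essential oscillation of $\gamma'$ on $[s-r,s+r]$. At a crossing we have $|s-\ell|\le\sqrt\lambda$, and hence
$$\|\mathbf x-\mathbf p-\eta\mathbf N\|\le\sqrt\lambda\,\mathrm{osc}(s,\sqrt\lambda).$$
Errors will be measured by
$$\epsilon(s)=\sigma+h\sum_{1\le m\le L}e^{-m}\,\mathrm{osc}(s,mhP).$$

*Upper bound for $\psi_1$.* Here $\sqrt\lambda,|\eta|\le hP$. Taylor's formula gives
$$\theta(\mathbf x)\le\theta(\mathbf p)+\eta\mathbf N\cdot\nabla\theta(\mathbf p)+\sigma P\epsilon,\qquad f(\mathbf x)\le f(\mathbf p)(1-\eta\mathbf N\cdot\mathbf p+P\epsilon).$$
Thus $\eta$ lies in an interval with center $O(\sigma P)$ and half-length $(\theta(\mathbf p)-\lambda+\sigma P\epsilon)_+^{1/2}$. Integrating over $\eta$ and over $\lambda>\lambda_0$, the contribution of $s$ is at most
$$\tfrac43f(\mathbf p)(\theta(\mathbf p)-\lambda_0)_+^{3/2}+f(\mathbf p)h^3P\epsilon.\tag{15}$$

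*Lower bound for $\psi_2$.* The first two $\mathbf x$-derivatives of $\ln\psi_2(\mathbf x,\lambda)$ are bounded by $P(\mathbf x)(1+\lambda/\sigma)$. Expand $\ln\psi_2$ about $\mathbf p$ and use $e^y\ge1+y$. The term odd in $\eta$ integrates to zero, so at any crossing
$$\int\psi_2(\mathbf x,\lambda+\eta^2)d\eta\ge\Big[1-P\big(1+\tfrac\lambda\sigma\big)^C\big(h\,\mathrm{osc}(s,\sqrt\lambda)+\sigma\big)\Big]\int\psi_2(\mathbf p,\lambda+\eta^2)d\eta.$$
The last integral is proportional to $e^{-\lambda/2d_{\mathbf p}}$. Integrate over $\lambda_0<\lambda<\mu L^4$, grouping the levels with $(m-1)^2\le(\lambda-\lambda_0)/2d_{\mathbf p}<m^2$. Groups with $m>L$, and the omitted levels above $\mu L^4$, have relative weight $O(\sigma)$. The contribution of $s$ is therefore at least
$$G_0(1-P\epsilon),\qquad G_0=4\sqrt3f(\mathbf p)d_{\mathbf p}^{3/2}\exp\frac{\theta(\mathbf p)-\lambda_0-3d_{\mathbf p}}{2d_{\mathbf p}}.\tag{16}$$

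*Comparison.* Apply $y_+^{3/2}\le e^{3(y-1)/2}$ with $y=(\theta(\mathbf p)-\lambda_0)/3d_{\mathbf p}$. This shows that the first term of (15) is at most $G_0$. By (7) and (14), $f(\mathbf p)h^3\le CG_0\le C'\omega(z(s))/h$. Hence (15) exceeds (16) by at most $\omega(z(s))P\epsilon/h$.

By (9) and (11), the contributing $s$ with $z(s)\in I_j$ fill a set of length at most $hP(\mathbf S(z_j))$. If $I_j$ is a defect, use $P\le L^C$ and $\epsilon\le Ch$. If it is regular, then $P\le P_j$ and
$$\mathrm{osc}(s,mhP)\le C\sum_{|i-j|\le mP_j}\sqrt{e_i}.$$
This bound is trivial if the sum contains a defect. Otherwise it holds because each cell has length at least $ch$ and turns by $O(\kappa_i)$. Summing over $j$,
$$\Phi_w\le\mathcal T(V,\psi_2)+C\sigma^2+\sum_j\omega_j\big(P_jh\sqrt{e_j}+hL^Ce_j\big).\tag{17}$$

### 4) Applying the heat flow identity

For fixed $\mathbf x$, apply Lemma 1, in the variable $y/\sigma$, to
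$$F_0=\ln G\big(\mathbf x,\ \|\mathbf x-\mathbf g(y)\|^2+w(y)+\mu(y^2-\sigma^2)\big).$$
Since $\ln G$ is affine in its second argument,
$$F=\ln G\big(\mathbf x,\|\mathbf x-\mathbf S_\tau\|^2+V_\tau\big),\qquad V_\tau=v_\tau+E\{w(z+\sigma\sqrt\tau n)\}+\mu\big(z^2-(1-\tau)\sigma^2\big).$$
In particular $V_1=V$. The integral over $\ell$ in $\mathcal T(V,\psi_2)$ is the total increase of $e^{F(1,\cdot)}$ on an interval, so it is at most the left side of (4). By (7),
$$\frac{e^{F_0}}{\sqrt{2\pi e}}=(1+O(\sigma^2))\,\omega(y)\,\mathcal K(\mathbf x,\mathbf g(y))\,e^{-M(y,\mathbf x)-w(y)/2d_{\mathbf x}}.$$
Integrating (4) over $\mathbf x$ and using (8),
$$\mathcal T(V,\psi_2)\le2c_\star\sigma+C\sigma^2-\sum_j(A_j+B_j).\tag{18}$$
Here
$$A_j=\frac1\sigma\int_{I_j}\omega(y)\int\mathcal K(\mathbf x,\mathbf g(y))\big(1-e^{-M-w/2d_{\mathbf x}}\big)d\mathbf x\,dy\ge0,$$
and $B_j\ge0$ is the part of the last term of (4) coming from $I_j$, integrated over $\mathbf x$.

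*Dead cells.* At every $\mathbf x$, either $M\ge1$ or $w/d_{\mathbf x}\ge c$. So $A_j\ge c_0\omega_j$, with $c_0$ independent of $K$. Fix $K$ so that $C_0e^{-K^2/10}\le c_0/2$.

*Other cells.* There is an active $z^*$ within $K\sigma$ of $z_j$. Call the cell *tame* if $z^*$ can be chosen with $\chi(z^*,\mathbf S(z^*))<1$. By the remark after (9), $\|\mathbf g(y)-\mathbf S(z^*)\|\le C\sqrt{v(z^*)}$ on at least half of $I_j$. The kernel puts a fixed mass within $\sqrt{d_{\mathbf g(y)}}$ of $\mathbf g(y)$. Together with (7), (11) and the Lipschitz bound on $\chi$, this gives
$$A_j\ge\omega_j/P_j\quad\text{if the cell is not tame},\qquad A_j\ge\omega_j(\chi_j^2/P_j-P_j\sigma)\quad\text{if it is tame}.$$

For a tame cell, $v(z^*)\le Cd_j$. Take $\tau\in[1/4,1/2]$, $z\in I_j$ and $\|\mathbf x-\mathbf S_\tau(z)\|^2\le d_j$. By (7) and (9), $e^F\ge c\,\omega_j/d_j$ and $|\sigma F_z|\le C$, so that $W\ge c$. Moreover
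$$d_{\mathbf x}(1+\sigma^2F_{zz})=d_{\mathbf x}-\sigma^2\big(\|\mathbf S_\tau'\|^2+\tfrac12V_\tau''\big)+\sigma^2(\mathbf x-\mathbf S_\tau)\cdot\mathbf S_\tau'',$$
and $d_{\mathbf x}=(1+O(h))\,d_{\mathbf S(z_j)}$. Square and integrate over the disc, on which constant and linear terms are orthogonal. We obtain $B_j\ge c\,\omega_j(\Delta_j-C\sigma)$, where $\Delta_j$ is the average over these $\tau$ and $z$ of
$$\left(1-\frac{\sigma^2(\|\mathbf S_\tau'\|^2+V_\tau''/2)}{d_{\mathbf S(z_j)}}\right)^2+\frac{\sigma^4\|\mathbf S_\tau''\|^2}{d_j}.\tag{19}$$

Put $b_j=\Delta_j+\chi_j^2$ for tame cells and $b_j=1$ for all others, including dead cells. Combining (10), (12), (17) and (18),
$$2D\ge2c_\star\sigma-C\sigma^2+\sum_j\frac{\omega_jb_j}{P_j}-\sum_j\omega_j\big(P_jh\sqrt{e_j}+hL^Ce_j\big).\tag{20}$$

### 5) Recovering the geometry

We claim that
$$e_j\le C\sum_ie^{-|i-j|}b_i.\tag{21}$$
Only tame cells need proof. Let $m_j$ be the distance, in cells, to the nearest cell that is not tame. That cell is within the range of summation, because the cells near $\pm L^2$ are dead.

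For $r=1,2$ we have $\mathbf S^{(r)}(z)=E\{\mathbf S_\tau^{(r)}(z+\sigma\sqrt{1-\tau}\,n)\}$. Write $\mathbf S_\tau^{(r)}$ as a Gaussian integral of $\mathbf g-\mathbf S(z^*)$. For $z\in I_j$, Hölder's inequality then shows that an event of probability $p$ contributes at most $C\sqrt{d_j}\,p^{1/4}$ to $\sigma^r\mathbf S^{(r)}(z)$. In particular, cells at distance $m$ or more contribute at most $C\sqrt{d_j}\,e^{-m}$. Averaging over $\tau$ and using (19) for the nearer cells,
$$\kappa_j\le C\sum_{|i-j|<m_j}e^{-|i-j|}\sqrt{\Delta_i}+Ce^{-m_j}.$$
By Cauchy–Schwarz, $\kappa_j^2+\chi_j^2$ is bounded by the right side of (21). It remains to handle the condition on the speed.

Suppose $b_i\le\delta_1<1$ for all $|i-j|\le m$. All these cells are then tame. Choose $\tau$ so that the mean of (19) over this window is at most $\delta_1$. Then:

- The vector $\sigma\mathbf S_\tau'/\sqrt{d_j}$ is bounded and varies by at most $Cm\sqrt{\delta_1}$ on the window.
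- The mean of $\sigma^2V_\tau''/d_j$ is $O(1/m)$, since $\sigma|V_\tau'|\le Cd_j$ at both ends.
- We have $d_{\mathbf S(z_i)}/d_j=1+O(\delta_1^{1/3})+o(1)$, since $\chi_i^2\le\delta_1$.

Average the expression inside the first square of (19), and pass from $\mathbf S_\tau'$ to $\mathbf S'$ as above. On $I_j$ this gives
$$\big|\|\mathbf S'\|/\alpha-1\big|\le C/m+Cm\delta_1^{1/3}+o(1).$$
Choose $m$ large and then $\delta_1$ small, so that the right side is below $\delta$. A violation of the speed condition now forces $b_i>\delta_1$ for some $|i-j|\le m$. This proves (21).

The weights $\omega_j/P_j$ vary slowly with $j$, so (21) lets us replace $b_j$ by $e_j$ in (20) after enlarging $P_j$. Half of the resulting sum absorbs the last sum of (20), up to $O(\sigma^2)$. For the term $h\sqrt{e_j}$ this follows from the arithmetic-geometric mean inequality and $\sigma\sum\omega_jP_j=O(\sigma^2)$. For the other term it follows from $hL^C\to0$. This proves (5). □

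## Appendix C. Proofs for Section IV

### 1) Proof, Proposition 2, lower bound

Take $\delta=1/2$. By (5), it suffices to show $\sum_{|z_j|\le2}e_j\ge cL$.

Fix a dyadic $\rho\in[\sigma^{1/8},1]$. Group the cells in $[\rho^2,2\rho^2]$ into blocks of $m=\lceil A\rho/\sqrt\sigma\rceil$ cells, with $A$ a large constant. We show that every complete block has $\sum e_j\ge c/m$.

This is clear if the block contains a defect. It follows from Cauchy–Schwarz if $\sum\kappa_j$ exceeds a small constant. In the remaining case the tangent stays within $\pi/3$ of a fixed direction, and the curve advances at least $c\sqrt\sigma$ per cell in that direction. So at most $C\rho/\sqrt\sigma$ cells meet the disc of radius $R(4\rho^2)\le C\rho$. For large $A$, at least half the cells therefore have $\chi_j\ge\rho^3$. Then $\sum e_j\ge m\rho^6/2\ge c/m$, because $\rho^8\ge\sigma$.

There are at least $c\rho^2/(\sigma m)$ blocks, so this value of $\rho$ contributes at least $c\rho^2/(\sigma m^2)\ge c'$. There are $\asymp L$ values of $\rho$, and their ranges are disjoint. □

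### 2) Proof, Proposition 3

Take $\delta=\varepsilon/2$. Since $\mathcal E\ge cL$, (5) gives
$$\sum_{|z_j|\le z_+}e_j\le C\mathcal E.\tag{22}$$
This proves i). On regular cells in $\mathcal Z$ we have $\big|\|\mathbf S\|-R\big|\le C\chi_j$. So (22) proves iii) for any union $\mathcal Z'$ of such cells.

Group the cells of $\mathcal Z$ into blocks of $m=\lceil\sigma^{-1/4}\rceil$. Let $\mathcal Z'$ be the union of the complete blocks with $\sum e_j\le\delta_2/m$, where $\delta_2$ is a small constant. By (22), at most $Cm\mathcal E$ blocks are excluded, each of length at most $m\sigma$. This gives the stated number of intervals and the stated measure.

A retained block has no defects, and $\sum\kappa_j\le\sqrt{\delta_2}$. Its unit tangent thus varies by $O(\sqrt{\delta_2})$. Its first and last thirds each contain a cell with $\chi_j\le C\sqrt{\delta_2}\,\sigma^{1/4}$. The whole arc has length $\asymp\sigma^{1/4}$, as does the part between these two cells, and $R$ varies by $O(\sigma^{3/4})$ on the block. The first inequality of (6) follows.

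Between the two cells, $\|\mathbf S\|$ changes by at most $(C\sqrt{\delta_2}+o(1))\sigma^{1/4}$. Over the block, $\mathbf S/\|\mathbf S\|$ varies by $o(1)$. Hence the radial component of the unit tangent is at most $C\sqrt{\delta_2}+o(1)$ throughout the block. For small $\delta_2$, this and the speed condition give the second inequality of (6). By continuity, the sign is constant on each interval of $\mathcal Z'$. □

## Appendix D. Proof of Proposition 4

The functions $Z$ and $\varrho$ are smooth, even and odd respectively, with polynomially bounded derivatives. By (3), $Z\asymp t^2$ and $Z'\asymp t$ for $t\ge0$. The density of $t_0$ is at most $Cte^{-ct^3}$. Since $\vartheta$ is uniform, $t_1=t_0+bU$, with $U$ uniform on $[-\pi/2,\pi/2]$ and independent of $t_0$. Write $P=C(1+t_0)^C$, and recall that $b^2\asymp\sigma$.

*Power.* By Taylor's formula and (2), the power is at most $E\{Z(t_0+bU)^2\}=1+O(\sigma)$.

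*Distortion.* Integrating $|\mathbf g'(z)|\le C|z|^{-1/2}+C(1+|z|)/b$ shows that the reconstruction error is always at most $Pb(1+|n|)^2$. The event $t_0\le\pi b$ has probability $O(\sigma)$, so it contributes $O(\sigma^2)$.

Let $t_0>\pi b$ and $z=Z(t_1)\asymp t_0^2$. Since $\mathbf g$ is odd, we may take the positive sign. For $t\ge cb$ and $r\le3$, differentiation gives
$$\mathbf g^{(r)}(Z(t))=e^{it/b}g_r(t),\qquad|g_r(t)|\le P(t)b^{-r}t^{1-r},\qquad|g_2'(t)|\le P(t)b^{-2}t^{-2},$$
with $g_1=\varrho'/Z'+i\varrho'/b$. Expand $\mathbf g(z+\sigma n)$ to second order on the symmetric event $|\sigma n|\le z/2$, and use the crude error bound on its complement. The mean squared error over $n$ is
$$(\varrho(t_0)-\varrho(t_1))^2+\frac{\sigma^2}{b^2}\varrho'(t_1)^2-\sigma^2(\varrho(t_0)-\varrho(t_1))\,\mathrm{Re}\,g_2(t_1)+O\big(P\sigma^2/t_0^2\big).$$
Now expand about $t_0$ and average over $U$. The odd terms vanish, leaving
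$$\varrho'(t_0)^2\Big(\frac{\pi^2b^2}{12}+\frac{\sigma^2}{b^2}\Big)+O\big(P\sigma^2/t_0^2\big)=2d_{\mathbf x}+O\big(P\sigma^2/t_0^2\big).$$
Since $E\{P/t_0^2;\ t_0>\pi b\}=O(L)$, (2) gives $D=c_\star\sigma+O(\sigma^2L)$.

To meet the power constraint exactly, design the spiral for noise level $(1+C\sigma)\sigma$, divide the channel input by $1+C\sigma$, and undo this scaling at the receiver. The distortion bound changes by $O(\sigma^2)$. □
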